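# Finding the true neighbors inside the basic neighborhood of a variable range Markov random field: the sample size exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In a variable range Markov random field the basic neighborhood of a site is an interval, and some sites of this interval may be irrelevant. We study how many independent realizations are needed to recognize them. Consider strictly positive fields on a finite interval, with a fixed alphabet of $q$ symbols and range at most $k$, and fix $0<\varepsilon<\log 2$. The task is to decide whether the mutual information of two sites at distance $j\le k$, given all other sites, is zero or at least $\varepsilon$. We prove that the minimax sample size is
$$q^{\min\{k,\,(10k-4j)/7\}+o(k)}.$$
Throughout the inner three quarters of the range, a single decision therefore has the same exponent as learning the local law. For adjacent sites, exponents arbitrarily close to this one are already forced by nearly uniform fields, provided $\varepsilon$ is a small enough constant.

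## 1 Introduction

The extent of dependence between genetic markers (SNPs) changes along a chromosome. Bianchi, Giolo, Soler and Leonardi (2013) model this by a Markov random field in which every site has its own interval of dependence, called its basic neighborhood. They estimate this interval from independent realizations by penalized conditional likelihood and state a strong consistency theorem. They leave open the problem of bounding from below the sample size needed for a given precision.

In this paper we treat that problem one site at a time. The two ends of a basic neighborhood are true neighbors, but an interior site need not be. For positive fields of range $k$ on $q$ symbols, we find the exponential cost of deciding whether the site at distance $j$ is a true neighbor. It is $q^k$ up to $j=3k/4$, after which the exponent falls linearly to $6k/7$.

Consistent neighborhood estimators have also been studied by Csiszár and Talata (2006) and by Leonardi, Carvalho and Frondana (2024). The closest quantitative result is due to Canonne, Diakonikolas, Kane and Stewart (2018). At a fixed small separation, testing conditional independence of two variables with bounded alphabets, given a variable with $M$ values, takes order $M^{6/7}$ observations. Seyfried, Sen and Tomamichel (2025) treat separation in mutual information. Applied to our problem, these results give a lower bound of order $q^{6k/7}$. Together with learning the law, they give the upper bound $\min\{q^k,q^{6(2k-j)/7}\}$, up to powers of $k$. We know of no better published bounds. We raise the lower exponent for every fixed ratio $j/k<1$ and reduce the upper exponent for $3/4<j/k<1$, so that the two meet.

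The new difficulty is that the two sites belong to many overlapping interactions. The laws attached to different values of the conditioning variables can no longer be chosen independently. We retain two devices from distribution testing, moment matching and masking by heavy atoms (Valiant, 2011; Canonne et al., 2018). Here the moments become graph homomorphism densities, which we match using the idea of Erdős, Lovász and Spencer (1979), and the sample becomes a hard-core gas of clusters. Our test combines the determinants used by Canonne et al. with the localization of Daskalakis and Pan (2017) and the flattening of Diakonikolas and Kane (2016).

Section 2 contains the model and the two theorems, and Section 3 their consequences for neighborhood selection. The proofs occupy Sections 4 and 5.

## 2 True neighbors in variable range Markov random fields

Let $A=\{0,\dots,q-1\}$ with $q\ge2$, and let $\Lambda$ be a finite integer interval containing $[-k,k]$. Let $P$ be a strictly positive law on $A^\Lambda$. For a site $i$, let $l_i,r_i\ge0$ be the least integers such that the conditional law of $X_i$ given all other variables depends only on sites in $[i-l_i,i+r_i]$. This interval, with $i$ removed, is the *basic neighborhood* of $i$.

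We write $\mathcal F_k$ for the set of such laws with $l_i,r_i\le k$ for all $i$. By the Hammersley–Clifford theorem, these are exactly the laws that are products of positive functions of at most $k+1$ consecutive coordinates. Using natural logarithms, put
$$I_j(P)=I\big(X_0;X_j\mid X_{\Lambda\setminus\{0,j\}}\big).$$
We call $j$ a *true neighbor* of $0$ if $I_j(P)>0$.

*Remark 2.1.* If $r_0>0$, it is the largest true neighbor of $0$. In particular $I_k>0$ if and only if $r_0=k$. For $0<j<r_0$, the basic neighborhood does not determine whether $I_j$ vanishes.

**Definition 2.2.** For $1\le j\le k$, let $n^*(k,j,\varepsilon)$ be the least $n$ for which some test, possibly randomized and based on $n$ independent realizations, distinguishes $I_j(P)=0$ from $I_j(P)\ge\varepsilon$ with error probability at most $1/3$ for every such $P\in\mathcal F_k$.

Set
$$\gamma=\gamma(k,j)=\min\Big\{k,\ \frac{10k-4j}{7}\Big\}.$$

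**Theorem 2.3.** *Fix $q\ge2$, $0<\varepsilon<\log2$ and $\delta>0$. For all sufficiently large $k$, all $1\le j\le k$ and all $\Lambda$,*
$$q^{\gamma-\delta k}\ \le\ n^*(k,j,\varepsilon)\ \le\ k^{11}q^{\gamma}.$$

The fields used for this lower bound have some conditional probabilities close to zero. For nearby sites and small $\varepsilon$ this feature can be removed.

**Theorem 2.4.** *Fix $q\ge2$ and $\delta,\eta>0$. There is $\varepsilon=\varepsilon(q,\delta,\eta)>0$ such that, for all sufficiently large $k$, all $1\le j\le k$ and all $\Lambda$, a test as in Definition 2.2 needs at least $q^{k-j/2-\delta k}$ realizations, even if it is required to work only for fields satisfying*
$$e^{-\eta}\le q^{|\Lambda|}P(x)\le e^{\eta}\qquad\text{for all }x\in A^\Lambda .$$

## 3 Consequences for neighborhood selection in SNP maps

Call a set of sites an *$\varepsilon$-selection* if it contains every $j$ with $I_j\ge\varepsilon$ and no $j$ with $I_j=0$. In a SNP map, such a set retains the markers that carry at least $\varepsilon$ of information about marker $0$ beyond all the others, and discards the redundant ones.

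**Corollary 3.1.** *For fixed $q$ and $0<\varepsilon<\log 2$, the least sample size that yields an $\varepsilon$-selection with probability at least $2/3$, uniformly over $\mathcal F_k$, is $q^{k+o(k)}$.*

*Proof.* A selection gives a test for $j=1$, which proves the lower bound. For the upper bound, apply Theorem 2.3 to each of the $2k$ candidates, reflecting the interval when $j<0$. Take a majority vote over $O(\log k)$ independent samples and use a union bound. ∎

The estimator of Bianchi et al. maximizes $\log_q\hat P_{l,r}-c\,q^{l+r}\log_q n$, where $\hat P_{l,r}$ is the maximal conditional likelihood of site $0$. Since $-n\le\log_q\hat P_{l,r}\le0$, it can prefer $(k,k)$ to $(0,0)$ only if
$$n\ge c\,(q^{2k}-1)\log_q n .$$
Corollary 3.1 shows that the exponent $2k$ can be halved while also selecting the sites inside the interval. No method that selects those sites can do better.

For genotypes, where $q=3$, the exponential growth rate per unit of range is thus at least $9$ for the penalized estimator. It is $3$ for optimal selection, and $3^{6/7}\approx2.56$ for testing the outermost marker. These are worst-case statements for long ranges. They do not assess the short neighborhoods reported by Bianchi et al.

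## 4 Proof of Theorem 2.3

Throughout, $c$ and $C$ denote positive constants independent of $k$, $j$ and $\Lambda$. Limits are taken as $k\to\infty$, uniformly in $j$ and $\Lambda$. We write $\|\cdot\|$ for the $\ell^1$ norm, and $X=X_0$, $Y=X_j$.

The first three lemmas serve the upper bound. Let $J=[j-k,k]\setminus\{0,j\}$ and $W=X_J$. The *frames* are the sets
$$J_t=[j-k+t-1,\ j+t-1]\setminus\{0,j\},\qquad 1\le t\le k-j+1 .$$
Each frame has $K=q^{k-1}$ configurations, and $J$ has $M=q^{2k-j-1}$.

A *chain* is a finite measure on $A^J$ that is a product of nonnegative functions, one for each frame. We use the same word for measures on $A^2\times A^J$, adjoining the sites $0$ and $j$ to every frame. The marginal of a measure $R$ on frame $t$ is denoted by $R_t$.

**Lemma 4.1.** *If $P\in\mathcal F_k$, the law of $(X,Y,W)$ is a chain. Moreover $I(X;Y\mid W)\ge I_j(P)$, and $I_j(P)=0$ implies $I(X;Y\mid W)=0$.*

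*Proof.* Let $X_-$ and $X_+$ be the variables to the left and to the right of $[j-k,k]$. Group the factors of $P$ according to whether their interval starts before $j-k$, in $[j-k,0]$, or after $0$. This gives
$$P=\psi_-(x_-,x,w)\,\psi(x,y,w)\,\psi_+(y,w,x_+).$$
Summing $\psi_-$ over $x_-$ leaves a function of the sites $[j-k,j-1]$. Summing $\psi_+$ over $x_+$ leaves a function of the sites $[1,k]$. So the marginal is a chain.

Given $W$, the sequence $X_-,X,Y,X_+$ is Markov. Hence
$$I_j\le I(X_-,X;\,Y,X_+\mid W)=I(X;Y\mid W).$$
If $I_j=0$, each matrix $\psi(\cdot,\cdot,w)$ has rank one, and the two summations only rescale its rows and columns. ∎

For probability measures, the next inequality was stated by Daskalakis and Pan (2017) and proved by Ding, Daskalakis and Feizi (2021). We give the argument because our measures are not normalized.

**Lemma 4.2.** *Any two chains satisfy $\|R-R'\|\le2\sum_t\|R_t-R'_t\|$.*

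*Proof.* Write $R=R_1p_2p_3\cdots$, where $p_t$ is the conditional law of the new site of frame $t$ given the overlap with frame $t-1$. Let $R_t^\circ$ be the marginal on that overlap, and use the same notation for $R'$. Appending the $t$-th kernels increases the distance by at most
$$\|R_t^\circ(p_t-p_t')\|\le\|R_t-R_t'\|+\|R_t^\circ-R_t'^{\,\circ}\|\le2\|R_t-R_t'\|.\qquad∎$$

For a finite measure $R$ on $A^2\times A^J$, let $R(w)$ be the mass of $w$, and let a dot denote summation over a coordinate. With $0/0=0$, define
$$\phi(R)=\sum_w\phi_w,\qquad \phi_w=\sum_{x,y}\Big|R(x,y,w)-\frac{R(x,\cdot,w)R(\cdot,y,w)}{R(w)}\Big|.$$

**Lemma 4.3.** *We have $|\phi(R)-\phi(R')|\le4\|R-R'\|$ and*
$$\phi(R)^2\le2M\sum_{x\ne x',\,y\ne y'}\ \sum_w\big|R(x,y,w)R(x',y',w)-R(x,y',w)R(x',y,w)\big|.\tag{1}$$
*For a probability law, $I(X;Y\mid W)\ge\varepsilon$ implies $\phi\ge\varepsilon_1$, where $\varepsilon_1=\varepsilon_1(q,\varepsilon)>0$.*

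*Proof.* Consider the map sending a nonnegative table to the product of its margins divided by its mass. Its derivative has three terms, each of operator norm at most one in $\ell^1$. This proves the first claim.

Next, $R(w)\phi_w$ is at most the sum of the absolute determinants at $w$ in (1), and $\phi_w\le2R(w)$. So $\phi_w^2$ is at most twice that sum, and Cauchy–Schwarz gives (1).

Finally, mutual information is continuous on the compact set of $q\times q$ probability tables and vanishes wherever $\phi$ does. Thus $I\le\varepsilon/2+C\phi$ on that set. Average over $w$. ∎

We now prepare the lower bound. Fix $0<\delta<1/2$ and an integer $m\ge6/\delta$. Put
$$\ell=\lfloor(k-j)/m\rfloor,\qquad a=j-1,\qquad b=(m-2)\ell\ \ge\ k-j-\delta k/3-m,\tag{2}$$
$$S_t=[-(m-t)\ell,\ j+(t-1)\ell]\setminus\{0,j\}\quad(1\le t\le m),\qquad S=\bigcup_tS_t .$$
Each set $S_t\cup S_{t+1}\cup\{0,j\}$ has diameter at most $k$. Each $S_t$ has $Q=q^{a+(m-1)\ell}\ge q^{a+b}$ configurations.

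**Definition 4.4.** A *point* is an element $(x,y,w)$ of $\Omega=\{0,1\}^2\times A^S$. A *vertex* of *layer* $t$ is a pair consisting of $t$ and a configuration on $S_t$. A point uses one vertex $w_t=(t,w_{S_t})$ in each layer.

A nonempty finite multiset of points is a *cluster* if it becomes connected when points sharing a vertex are joined. A cluster of at most $m$ points is *good* if, in some layer, each vertex is used at most once, except possibly for one vertex used two or three times. The other clusters of at most $m$ points are *bad*.

A bad cluster of $s$ points has $s\ge4$ and uses at most $s-2$ vertices in every layer.

**Lemma 4.5.** *Let $s\le m+1$ and $d\ge0$. The probability that $s$ independent uniform points form a cluster with at most $s-d$ vertices in every layer is at most $Cq^{-(a+b)(s-1)-bd}$.*

*Proof.* Prescribe, for each $t$, the graph $E_t$ on $\{1,\dots,s\}$ of pairs that agree on $S_t$. There are boundedly many choices. Let the rank $\operatorname{rk}$ of such a graph be $s$ minus its number of components. Each $E_t$ has rank at least $d$, and their union has rank $s-1$.

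The coordinates are independent. At a given site the prescribed equalities have probability $q^{-\operatorname{rk}E}$, where $E$ is the union of the $E_t$ for which $S_t$ contains the site. The $a$ sites between $0$ and $j$ lie in every $S_t$, so each contributes rank $s-1$.

For each $2\le t\le m-1$, there are $\ell$ sites lying exactly in $S_1,\dots,S_t$, and $\ell$ others lying exactly in $S_t,\dots,S_m$. By submodularity of the rank,
$$\operatorname{rk}(E_1\cup\dots\cup E_t)+\operatorname{rk}(E_t\cup\dots\cup E_m)\ge s-1+d .$$
The sum of the ranks over all sites is therefore at least $a(s-1)+b(s-1+d)$. ∎

The hard fields will be obtained by attaching hidden labels to the vertices.

**Definition 4.6.** A *template* $T$ consists of a finite label set $\Sigma$, weights $\nu:\Sigma\to[0,\infty)$, and functions $F_t:\{0,1\}^2\times\Sigma^2\to[0,\infty)$ for $1\le t<m$. It is *normalized* if $\nu$ is a probability. It is *split* if $F_t(x,y,\cdot,\cdot)=g_t(x,\cdot,\cdot)\,h_t(y,\cdot,\cdot)$ for every $t$, with $g_t,h_t\ge0$. For a labelling $\sigma$ of the vertices, put
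$$f_\sigma(x,y,w)=\prod_{t<m}F_t\big(x,y,\sigma(w_t),\sigma(w_{t+1})\big).$$
The *moment* of a cluster $\Gamma$ is
$$\tau(\Gamma,T)=\sum_\sigma\ \prod_u\nu(\sigma(u))\prod_{\omega\in\Gamma}f_\sigma(\omega),$$
where $u$ ranges over the vertices used by $\Gamma$, and $\sigma$ over their labellings.

We need two operations on templates.

- The *sum* $T\oplus T'$ takes the disjoint union of the label sets, with $F_t=0$ between the two parts. It preserves splitness. Since clusters are connected, moments add.
- The *twist* $T^\theta$ multiplies $F_1$ by $e^{\theta xy}$. It multiplies moments by $e^{\theta\kappa(\Gamma)}$, where $\kappa(\Gamma)=\sum_{(x,y,w)\in\Gamma}xy$.

The *shape* of $\Gamma$ is the following multigraph on its vertices, taken up to isomorphisms preserving layers and colors. For each $t<m$, each point contributes two edges from $w_t$ to $w_{t+1}$, colored $(\mathsf x,x)$ and $(\mathsf y,y)$. For a split template the moment depends only on the shape $G$, and we write it as $\tau(G,T)$.

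Let $\mathcal G$ be the finite set of shapes of clusters with at most $m$ points, over all $k$ and $j$. Let $\kappa_G$ be the least value of $\kappa$ among clusters of shape $G$. At each vertex, the shape determines the margins of the $2\times2$ table counting the values $(x,y)$ of the points using that vertex. The margins determine a table of total one. For a table of total at most three, they leave at most two consecutive values for the $(1,1)$ entry. Hence
$$\kappa(\Gamma)\in\{\kappa_G,\kappa_G+1\}\quad\text{for every good cluster $\Gamma$ of shape }G.\tag{3}$$

The next lemma is a colored version of the theorem of Erdős, Lovász and Spencer (1979).

**Lemma 4.7.** *There is a finite label set such that, for split templates with uniform probability weights, the polynomial map $(g,h)\mapsto(\tau(G,T))_{G\in\mathcal G}$ has a surjective differential on a dense set of parameters.*

*Proof.* First take $m$ labels, each of weight one. We claim that no nontrivial linear combination of the polynomials $\tau(G,\cdot)$ is constant.

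Among the shapes with a nonzero coefficient, choose $G$ with the most vertices, and label it injectively within each layer. The resulting monomial lists the colored edges of a copy of $G$ on pairs (layer, label). Suppose a labelling of a shape with no more vertices produces the same monomial. That labelling maps onto the copy, so it is bijective and is an isomorphism. The monomial therefore does not cancel, which proves the claim.

It follows that the partial derivatives of the map, taken at all positive parameters, span $\mathbb R^{\mathcal G}$. Choose finitely many templates whose derivatives already span, and form their sum. On the enlarged label set the differential is surjective at this sum. So one of its maximal minors is a nonzero polynomial, and is nonzero on a dense set. Normalizing the weights only rescales the coordinates $\tau(G,\cdot)$. ∎

We define two base templates, both with $F_t=1$ for $t\ge2$ within each summand. The template $B_0$ has one label of weight $1/2$, with $F_1=2^m$. The template $B_1$ is the sum of two one-label templates of weight $1/4$, with $F_1=4^m\mathbf 1\{x=y\}$ and $F_1=4^m\mathbf 1\{x\ne y\}$ respectively. Both give moment $1$ to every single point.

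**Proposition 4.8.** *For every $\alpha>0$ there are normalized templates $T_i=B_i\oplus U_i$, $i=0,1$, depending only on $m$ and $\alpha$, such that:*

1. *$T_0$ is split;*
2. *$\tau(\Gamma,T_0)=\tau(\Gamma,T_1)$ for every good cluster $\Gamma$;*
3. *every single point has moment at most $\alpha$ under $U_0$ and under $U_1$.*

*Proof.* We first show that any function $\Phi(G,\kappa)$ with $|\Phi|\le1$ can be written, on good clusters, as
$$\Phi=\tau(\cdot,V_0)-\tau(\cdot,V_1),\tag{4}$$
where $V_0$ is split. The total weights and single-point moments of $V_0$ and $V_1$ will be bounded by a constant $C_0=C_0(m)$.

By Lemma 4.7, the moment vectors of normalized split templates contain a cube with some center $\mathbf c\in\mathbb R^{\mathcal G}$ and half-width $r>0$. Summing $L$ copies shows that every vector $\mathbf v$ with $\|\mathbf v-L\mathbf c\|_\infty\le Lr$ is the moment vector of a split template $T[\mathbf v]$ of total weight $L$. Put $\mathbf v_-=L\mathbf c$ and
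$$\mathbf v_+(G)=L\mathbf c(G)\,e^{-\theta(2\kappa_G+1)}+\frac{\Phi(G,\kappa_G)-\Phi(G,\kappa_G+1)}{e^{\theta\kappa_G}(e^\theta-1)} .$$
Choose $\theta>0$ small and then the integer $L$ large, both independently of $\Phi$, so that $\|\mathbf v_+-L\mathbf c\|_\infty\le Lr$. By construction,
$$H(G)=\Phi(G,\kappa)+\mathbf v_+(G)e^{\theta\kappa}+\mathbf v_-(G)e^{-\theta\kappa}$$
takes the same value at $\kappa=\kappa_G$ and at $\kappa=\kappa_G+1$. It is bounded independently of $\Phi$, so $\|H\|_\infty\le L'r$ for a fixed integer $L'$. By (3), the templates
$$V_0=T[L'\mathbf c+H],\qquad V_1=T[L'\mathbf c]\oplus T[\mathbf v_+]^{\theta}\oplus T[\mathbf v_-]^{-\theta}$$
satisfy (4), with the required bounds.

Now let $\Psi=\tau(\cdot,B_1)-\tau(\cdot,B_0)$. For a cluster with $s$ points and $v$ vertices, $\Psi$ depends only on $s$, $v$ and the number of points with $x\neq y$. That number is $\sum x+\sum y-2\kappa$, so $\Psi$ is a bounded function of $(G,\kappa)$.

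We have $\Psi=0$ when $s=1$, and $ms-v\ge1$ when $s\ge2$. Set $\alpha'=\alpha/C_0$. For a sufficiently small $0<p\le1/(2C_0)$, the function
$$\Phi=(\alpha')^{-s}p^{ms-v}\,\Psi,$$
extended by zero to pairs $(G,\kappa)$ that do not occur, therefore satisfies $|\Phi|\le1$.

Take $V_0,V_1$ from (4). Obtain $U_i$ from $V_i$ by multiplying the weights by $p$ and $F_1$ by $\alpha'p^{-m}$. This multiplies moments by $(\alpha')^sp^{v-ms}$. Hence $\tau(\cdot,U_0)-\tau(\cdot,U_1)=\Psi$ on good clusters, and single points have moments at most $\alpha$.

The total weight of $B_i\oplus U_i$ is at most one. Give the remaining weight to a new label of $U_i$ on which every $F_t$ vanishes. ∎

The last lemma will hide the bad clusters. Let $\mathcal P$ be a finite set in which certain pairs of distinct elements *conflict*. The *hard-core law* with activities $\zeta\ge0$ gives each conflict-free subset a probability proportional to the product of its activities. The proof below is a standard Dobrushin-type contraction.

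**Lemma 4.9.** *Let $\zeta_1=\zeta_0e^{\chi}$ and $\bar\zeta=\max(\zeta_0,\zeta_1)$. Suppose that the elements in conflict with any given element have total $\bar\zeta$ at most $1/2$. Then the Kullback–Leibler divergence between the two hard-core laws is at most $2\|\chi\|_\infty\sum_p\bar\zeta(p)|\chi(p)|$.*

*Proof.* Discard elements of zero activity, and let $Z$ be the sum of $\chi$ over the random subset. The activities $\zeta_0e^{s\chi}$ define an exponential family. The symmetrized divergence is therefore $\int_0^1\operatorname{Var}_s(Z)\,ds$.

Fix $s$, and let $E(\mathcal A)$ be the mean of $Z$ in the model restricted to $\mathcal A\subset\mathcal P$. For $p\in\mathcal A$, obtain $\mathcal A_p$ by deleting $p$ and all elements in conflict with it. The conditional means of $Z$ given presence and absence of $p$ differ by
$$d(\mathcal A,p)=\chi(p)+E(\mathcal A_p)-E(\mathcal A\setminus\{p\}).$$
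Let $d^*$ be the maximum of $|d(\mathcal A,p)|$ over all $\mathcal A$ and $p$.

An element $p$ is present with probability at most $\bar\zeta(p)$. Deleting it from any restricted model thus changes the mean by at most $\bar\zeta(p)d^*$. Deleting the conflicting elements one at a time gives $d^*\le\|\chi\|_\infty+d^*/2$. Finally,
$$\operatorname{Var}_s(Z)=\sum_p\chi(p)\operatorname{Cov}_s(\mathbf 1\{p\text{ present}\},Z)\le d^*\sum_p\bar\zeta(p)|\chi(p)| .\qquad∎$$

**Proof of Theorem 2.3.** We treat the two inequalities separately.

### (a) Upper bound

By Lemma 4.1 we may work with the law of $(X,Y,W)$, which we again call $P$. In this part $P(w)$ and $P_t(z)$ denote the probabilities of $W=w$ and $X_{J_t}=z$. Under the null hypothesis $\phi(P)=0$, and under the alternative $\phi(P)\ge\varepsilon_1$. Put
$$N=\lceil k^5(K^2M^4)^{1/7}\rceil,\qquad \rho=\varepsilon_1/(2k).$$

*The learning test.* Let $R$ be the restriction of $P$ to a known set of values of $w$. Suppose that $R$ is a chain and that this set allows at most $N'$ configurations on each $J_t$.

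Draw $k^5N'$ observations and restrict their empirical measure to the same set. Let $\hat R$ be the chain with the same frame marginals, built from kernels as in Lemma 4.2. That lemma and Cauchy–Schwarz give
$$\mathbb E\|\hat R-R\|\le2k\sqrt{q^2N'/(k^5N')}=o(\rho).$$
By Lemma 4.3, rejecting when $\phi(\hat R)>\rho/2$ distinguishes $\phi(R)=0$ from $\phi(R)\ge\rho$ with error $o(1)$.

If $N\ge K$, we apply this test with $R=P$ and $N'=K$. From now on assume $N<K$.

*A partition into chains.* Draw $N$ preliminary observations, and let $N_t(z)$ count those showing $z$ on $J_t$. By the Chernoff bound, outside an event of probability at most $kKe^{-k^2/8}$,
$$NP_t(z)\le k^2(1+N_t(z))\qquad\text{for all }t,z.\tag{5}$$
Condition on a preliminary sample satisfying (5).

For $t\ge1$, let $\mathcal E_t$ be the set of $w$ whose first unseen frame configuration is on $J_t$. Let $\mathcal E_0$ be the set of $w$ all of whose frame configurations were seen. The indicator of each of these sets is a product over frames, so each restriction $P\mathbf 1_{\mathcal E_t}$ is a chain.

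Under the null hypothesis all these restrictions have $\phi=0$. Under the alternative one of them has $\phi\ge\rho$. We treat $\mathcal E_0$ by the learning test with $N'=N$.

*The pair tests.* Fix $t\ge1$, $x\ne x'$ and $y\ne y'$. The measures
$$R^+(w)=P(x,y,w)P(x',y',w)\mathbf 1_{\mathcal E_t}(w),\qquad R^-(w)=P(x,y',w)P(x',y,w)\mathbf 1_{\mathcal E_t}(w)$$
are chains, and they coincide under the null hypothesis. If $\phi(P\mathbf 1_{\mathcal E_t})\ge\rho$, then (1) and Lemma 4.2 give a choice of $x,x',y,y'$ and a frame $t'$ with
$$\|R^+_{t'}-R^-_{t'}\|\ge c/(k^3M).\tag{6}$$

Let $\xi(x,y,w)$ be the counts in a fresh sample of Poisson$(N)$ size. For each configuration $z$ on $J_{t'}$, put
$$D(z)=\sum_{w\in\mathcal E_t,\ w_{J_{t'}}=z}\big[\xi(x,y,w)\xi(x',y',w)-\xi(x,y',w)\xi(x',y,w)\big].$$
These variables are independent, with means $\bar D(z)=N^2(R^+_{t'}-R^-_{t'})(z)$.

A product of independent Poisson variables with means $\lambda_1,\lambda_2$ has variance $\lambda_1\lambda_2(1+\lambda_1+\lambda_2)$. By (5), $NP(w)\le k^2$ on $\mathcal E_t$. Hence
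$$\operatorname{Var}D(z)\le2k^4NP_{t'}(z)\le2k^6(1+N_{t'}(z)).\tag{7}$$

Compute $D'$ in the same way from a second Poisson sample, and set
$$Z=\sum_z\frac{D(z)D'(z)}{1+N_{t'}(z)} .$$
We have $\operatorname{Var}(DD')=(\operatorname{Var}D)^2+2\bar D^2\operatorname{Var}D$. Cauchy–Schwarz and the two bounds in (7) then yield
$$\mathbb EZ=\sum_z\frac{\bar D(z)^2}{1+N_{t'}(z)}\ge\frac{\|\bar D\|^2}{K+N},\qquad \operatorname{Var}Z\le4k^{10}N+4k^6\,\mathbb EZ .$$

We reject if the learning test rejects, or if $Z>k^7\sqrt N$ for one of the at most $q^4k^2$ choices of $(t,t',x,x',y,y')$. Under the null hypothesis $\mathbb EZ=0$, so each choice rejects with probability at most $4k^{-4}$. If (6) holds, then $N^{7/2}\ge k^{17}KM^2$ gives
$$\mathbb EZ\ge\frac{cN^4}{k^6M^2K}\ge ck^{11}\sqrt N .$$
By Chebyshev's inequality that choice rejects with probability $1-o(1)$.

Each Poisson sample has size at most $2N$ with probability $1-o(1)$, and otherwise we decide arbitrarily. In all cases the procedure uses at most $(k^5+5)\min(N,K)\le k^{11}q^\gamma$ observations, for large $k$.

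### (b) Lower bound

Choose $\alpha>0$ with $(\log2)/(1+\alpha)>\varepsilon$, and take $T_0,T_1$ from Proposition 4.8. Put $n=q^{\gamma-\delta k}$ and $\lambda=n/|\Omega|$. We show that $\lfloor n/2\rfloor$ observations do not suffice. Since $\delta$ is arbitrary, this proves the claim.

By (2), for large $k$,
$$n\le q^{-\delta k/2}\min\{q^{a+b},\ q^{(6a+10b)/7}\}.$$
In particular $n=o(Q)$. Lemma 4.5 gives the following bounds for sums over clusters:
$$\sum_{|\Gamma|\le m}\lambda^{|\Gamma|}\le Cn,\qquad \sum_{|\Gamma|=m+1}\lambda^{|\Gamma|}=o(1),\qquad \beta:=\sum_{\Gamma\text{ bad}}\lambda^{|\Gamma|}\le Cn^4q^{-3a-5b}=o(\sqrt n).\tag{8}$$

*The two priors.* An *environment* consists of a labelling $\sigma$ of all vertices and a family $\mathcal H$ of vertex-disjoint bad clusters, called *decoys*. Under hypothesis $i$ we use the template $T_i$ and define a measure on $\Omega$ by
$$\mu(\omega)=\begin{cases}\lambda f_\sigma(\omega)&\text{if no vertex of $\omega$ belongs to a decoy},\\ 1&\text{if all vertices of $\omega$ belong to the same decoy},\\ 0&\text{otherwise.}\end{cases}$$
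Write $|\mu|$ for its mass. A decoy $\Gamma$ carries $N_\Gamma\le4m^m$ points of the second kind. The prior on environments is
$$\pi_i(\sigma,\mathcal H)\ \propto\ e^{|\mu|}\prod_u\nu(\sigma(u))\prod_{\Gamma\in\mathcal H}\big(\sqrt n\,\lambda^{|\Gamma|}\big).\tag{9}$$
Given the environment, we observe a Poisson process $\mathcal X$ with intensity $\mu$. The factor $e^{|\mu|}$ in (9) is there to cancel the Poisson normalization.

*Typical environments.* Removing a decoy $\Gamma$ reduces $|\mu|$ by at most $N_\Gamma$. Therefore $\pi_i(\Gamma\in\mathcal H)\le C\sqrt n\,\lambda^{|\Gamma|}$, and (8) gives $\mathbb E|\mathcal H|=o(n)$. Each decoy adds mass at most $C$ to $\lambda f_\sigma$ and removes mass at most $Cn/Q$. So the decoys alter a mass $o(n)$, in probability.

Consider the average of $f_\sigma$ over $\Omega$, and the contribution to this average of the points all of whose labels lie in $B_i$. Under independent labels of law $\nu$, the first has mean in $[1,1+\alpha]$ and the second has mean $1$. Changing one of the $mQ$ labels changes either quantity by at most $C/Q$. By McDiarmid's bounded differences inequality, a deviation of $(n/Q)^{1/4}$ has probability at most $2e^{-c\sqrt{nQ}}$.

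Given $\mathcal H$, the law of $\sigma$ under (9) has density at most $e^{Cn}$ with respect to independent labels. Since $n=o(Q)$, these deviations still have probability $o(1)$. Thus, with probability $1-o(1)$ under either prior,
$$(1-o(1))\,n\le|\mu|\le(1+\alpha+o(1))\,n .\tag{10}$$

Under $\pi_1$, moreover, a mass $(1-o(1))n$ lies on values of $w$ that avoid the decoys and whose vertices all carry the same label of $B_1$. Given such a $w$, the variable $X$ is a fair bit and $Y$ is either $X$ or $1-X$. Hence $\mu/|\mu|$ has $I(X;Y\mid X_S)>\varepsilon$ with probability $1-o(1)$.

*The measures are limits of admissible fields.* We can write $\mu=\prod_{t<m}\psi_t(x,y,w_t,w_{t+1})$. Here $\psi_t=\lambda^{1/(m-1)}F_t$ if both vertices avoid the decoys, $\psi_t=1$ if both belong to the same decoy, and $\psi_t=0$ otherwise. Under $\pi_0$ we further write each $\psi_t$ as a factor free of $y$ times a factor free of $x$, which is possible because $T_0$ is split.

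Extend all factors by zero to $x,y\in A$, add a small positive constant to each, and normalize. Let the remaining sites of $\Lambda$ be independent and uniform. The result belongs to $\mathcal F_k$, and under $\pi_0$ it has $I_j=0$ exactly.

As the constant tends to zero, the law of $(X,Y,X_S)$ tends to $\mu/|\mu|$. Mutual information and rejection probabilities are continuous. A test as in Definition 2.2 therefore has error at most $1/3$ on $\mu/|\mu|$, padded with uniform sites, for every typical environment.

*The law of the sample.* We form a *record* with three kinds of entries:

- each connected component of the part of $\mathcal X$ outside the decoys;
- the cluster $\Gamma$, for each decoy $\Gamma$ in which the observed multiset is exactly $\Gamma$;
- a starred copy $\Gamma^*$, for each other decoy $\Gamma$.

The record does not distinguish the first two kinds. Outside the decoys $\mu\le C\lambda$, and a component with more than $m$ points contains a cluster of $m+1$ points. By (8), such a component occurs with probability $o(1)$. We condition on there being none.

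Write $\mathcal X!$ for the product of the factorials of the multiplicities in a multiset. The joint law of environment and sample is proportional to
$$\prod_u\nu(\sigma(u))\ \prod_{\Gamma\in\mathcal H}\big(\sqrt n\,\lambda^{|\Gamma|}\big)\ \frac1{\mathcal X!}\prod_{\omega\in\mathcal X}\mu(\omega).$$
The sum over $\sigma$ factors over the components outside the decoys. It follows that the record has a hard-core law, in which two entries conflict when they share a vertex. The activities are
$$\zeta_i(\Gamma)=\frac{\lambda^{|\Gamma|}}{\Gamma!}\Big(\tau(\Gamma,T_i)+\sqrt n\,\mathbf 1\{\Gamma\text{ bad}\}\Big),\qquad \zeta_i(\Gamma^*)=\sqrt n\,\lambda^{|\Gamma|}\Big(e^{N_\Gamma}-\frac1{\Gamma!}\Big).$$
Given the record, the samples inside the starred decoys are independent Poisson processes of unit intensity, each conditioned to differ from its decoy. So the conditional law of $\mathcal X$ given the record does not depend on $i$.

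We now apply Lemma 4.9. By (8), the total of $\bar\zeta$ is at most $Cn$. The activities are invariant under translation of $w$ in $(\mathbb Z/q\mathbb Z)^S$, and these translations act transitively on each layer. The entries through a given vertex therefore have total $\bar\zeta$ at most $Cn/Q=o(1)$. An entry has at most $m^2$ vertices, so the conflict condition holds.

By Proposition 4.8, $\zeta_0$ and $\zeta_1$ differ only on unstarred bad clusters. On these, $|\chi|\le C/\sqrt n$ and $\bar\zeta(\Gamma)\le C\sqrt n\,\lambda^{|\Gamma|}$. The divergence is thus at most $C\beta/\sqrt n=o(1)$. By Pinsker's inequality, and after undoing the conditioning, the two laws of $\mathcal X$ are at total variation distance $o(1)$.

*Conclusion.* By (10), $\mathcal X$ has at least $n/2$ points with probability $1-o(1)$. Given the environment and their number, these points in random order are independent with law $\mu/|\mu|$. A valid test applied to the first $\lfloor n/2\rfloor$ of them would reject with probability at most $1/3+o(1)$ under $\pi_0$, and at least $2/3-o(1)$ under $\pi_1$. This contradicts the total variation bound. ∎

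## 5 Proof of Theorem 2.4

We may assume $\eta\le1$ and $\delta<1/2$. We follow part (b), with different templates and without decoys.

By Lemma 4.7 there is a normalized split template $T$ at which the differential is surjective, with parameters so close to $1$ that $|\log f_\sigma|<\eta/4$ for all $\sigma$. The moment map is open at $T$. For small $\theta>0$ we can therefore find a normalized split template $T_0$ near $T$ with
$$\tau(G,T_0)=e^{\theta\kappa_G}\,\tau(G,T)\qquad\text{for all }G\in\mathcal G .$$
Put $T_1=T^\theta$. If $\theta$ is small enough, both templates satisfy $|\log f_\sigma|\le\eta/2$.

Call a cluster of at most $m$ points *simple* if in some layer it uses no vertex twice. Its shape then determines $\kappa$. Hence $T_0$ and $T_1$ have equal moments on simple clusters.

For a labelling $\sigma$, consider the field
$$P_\sigma(x)\ \propto\ f_\sigma\big(\mathbf 1\{x_0\ne0\},\mathbf 1\{x_j\ne0\},x_S\big),\qquad x\in A^\Lambda .$$
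It belongs to $\mathcal F_k$ and satisfies the density bounds of the theorem. Under $T_0$ it has $I_j=0$. Under $T_1$, the conditional table of the two indicators always has log odds ratio $\theta$ and entries at least $e^{-\eta}q^{-2}$. By compactness, $I_j\ge\varepsilon$ for some $\varepsilon(q,\delta,\eta)>0$.

Let $n=q^{k-j/2-\delta k}$, $\lambda=n/|\Omega|$ and
$$\mu(x,y,w)=4q^{-2}(q-1)^{x+y}\,\lambda f_\sigma(x,y,w).$$
Then $|\mu|\ge e^{-1/2}n$. A point drawn from $\mu/|\mu|$ yields a realization of $P_\sigma$: replace each bit equal to $1$ by a uniform nonzero symbol, and fill the remaining sites uniformly.

Use the priors (9) with $\mathcal H$ always empty, and let $\mathcal X$ be a Poisson process of intensity $\mu$. As before, the probability of $\mathcal X$ is proportional to a product over its components. The factors of simple components are the same under both hypotheses. So the two laws coincide after conditioning on all components being simple.

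By (2), $n\le q^{a+b-\delta k/2}$ and $n^2=o(q^{a+2b})$. Apply Lemma 4.5 with $d=0$ and $s=m+1$, and then with $d=1$ and $2\le s\le m$. The probability that some component is not simple is at most
$$Cn\,(nq^{-a-b})^m+Cn^2q^{-a-2b}=o(1).$$
Since $e^{-1/2}>1/2$, the conclusion of part (b) applies, and $\lfloor n/2\rfloor$ observations do not suffice. Running the argument with $\delta/2$ in place of $\delta$ gives the stated bound. ∎

## Discussion

We have found the sample size exponent for recognizing a true neighbor at every position within the range of a positive field. The pair test explains its form. With $n$ observations spread evenly, about $n^2/M$ pairs agree on all conditioning sites. Comparing these pairs on the $K$ configurations of a frame gives a signal of order $(n^2/M)^2/K$, against a noise of order $\sqrt n$ created by frequent configurations. The two balance at $n=(K^2M^4)^{1/7}$. For $j<3k/4$ it is cheaper to learn the local law, and the lower bound shows that no third method improves the exponent.

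Three questions remain. First, our lower bound loses a factor $q^{\delta k}$, and we do not know whether this loss can be reduced to a power of $k$. Second, for nearly uniform fields Theorem 2.4 approaches the upper exponent only when $j=o(k)$ and $\varepsilon$ tends to zero, so the full profile for that class is open. Third, we have required separation only for the pair being tested. The exponent under a fixed lower bound on the strength of every true pair of neighbors is not determined here.

## References

Bianchi, A. J., Giolo, S. R., Soler, J. P. and Leonardi, F. G. (2013). Finding the basic neighborhood in variable range Markov random fields: application in SNP association studies. arXiv:1302.5589.

Canonne, C. L., Diakonikolas, I., Kane, D. M. and Stewart, A. (2018). Testing conditional independence of discrete distributions. *STOC 2018*. arXiv:1711.11560.

Csiszár, I. and Talata, Z. (2006). Consistent estimation of the basic neighborhood of Markov random fields. *Annals of Statistics* 34, 123–145.

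Daskalakis, C. and Pan, Q. (2017). Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. *COLT 2017*. arXiv:1612.03164.

Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. *FOCS 2016*. arXiv:1601.05557.

Ding, M., Daskalakis, C. and Feizi, S. (2021). GANs with conditional independence graphs: on subadditivity of probability divergences. *AISTATS 2021*. arXiv:2003.00652.

Erdős, P., Lovász, L. and Spencer, J. (1979). Strong independence of graphcopy functions. In *Graph Theory and Related Topics*, Academic Press, 165–172.

Leonardi, F., Carvalho, R. and Frondana, I. (2024). Structure recovery for partially observed discrete Markov random fields on graphs under not necessarily positive distributions. *Scandinavian Journal of Statistics* 51. arXiv:1911.12198.

Seyfried, J., Sen, S. and Tomamichel, M. (2025). Testing (conditional) mutual information. *COLT 2025*. arXiv:2506.03894.

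Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM Journal on Computing* 40, 1927–1968.
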